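\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ts}{\theta^\star}
\newcommand{\len}{\operatorname{length}}

\title{A Short Proof of the Functional Central Limit Theorem\\
for Quantile Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Zhang proved that the partial sums of quantile temporal difference
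learning (QTD) satisfy a functional central limit theorem under synchronous,
asynchronous and Markovian sampling. We give one short proof for all three
schemes, under the same assumptions. The mean QTD step preserves the
coordinatewise order, and therefore reduces the maximum error from every starting
point. A scalar recursion turns this into an almost sure rate, and one summation
by parts gives the limit theorem. No earlier convergence theorem for QTD,
differential inclusion, stopping time or product of matrices is needed. As a
supplement, we also shorten the proofs of their upper and lower bounds for
anytime-valid confidence intervals.
\end{abstract}

\section{Introduction}

Distributional reinforcement learning evaluates a policy through the law of its
discounted return~\cite{BDR}. A common way to store this law is to keep $m$
quantiles at each state and to learn them from observed transitions by quantile
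temporal difference learning (QTD)~\cite{Dabney}. The algorithm aims at the fixed
point $\ts$ of a projected Bellman equation.

Error bars for its output require a limit law. Cheng and Zhang~\cite{CZ} supplied
one: after centering and scaling, the partial sums of the iterates converge to a
Brownian motion. This functional central limit theorem (FCLT) is the basis of
their online confidence intervals.

The difficulty is that the drift of QTD is bounded, and is nearly linear only
close to $\ts$. The proof in~\cite{CZ} therefore has three layers. Consistency
comes from the convergence analysis of Rowland et al.~\cite{Rowland} and the
theory of differential inclusions. Local moment bounds come from a Lyapunov
equation and stopping times, once for independent data and once for Markovian
data. Finally, a five-term decomposition is controlled by the matrix-product
estimates of~\cite{PJ} and a maximal bound from~\cite{LLZ}. In this paper we
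replace the first two layers by one scalar inequality and the third by summation
by parts.

\subsection{Our Contributions}

Our main contribution is a proof of the FCLT~\cite[Theorems 3.1--3.3]{CZ}, stated
here as Theorem~\ref{thm:fclt}. It covers all three sampling schemes, every
initial point and every step-size exponent $\omega\in(1/2,1)$. If $f(x)$ denotes
the mean drift at error $x$, then for small steps $\alpha$,
\[
 \|x-\alpha f(x)\|_\infty\le\|x\|_\infty-\kappa\alpha\min\{\|x\|_\infty,1\}
 \qquad\text{for every }x .
\]
Since this inequality is global, we never have to show beforehand that the
iterates are bounded, or convergent, or close to $\ts$. It gives the almost sure
rate $O(t^{-b})$ for each $b<\omega/2$, and this rate makes all remainders
negligible path by path. The entire proof consists of Section~\ref{sec:fclt} and
two elementary deterministic lemmas, proved in Appendix~\ref{app:det}.

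We also reprove the anytime-valid results~\cite[Theorems 3.5--3.7]{CZ}, which the
FCLT does not use. For the upper bounds, one concentration inequality handles the
exact regions and the histogram regions together, with no estimate of bin counts.
For the lower bound, the Cauchy--Schwarz inequality replaces the reduction to a
Gaussian experiment and the analysis of its posterior.

\subsection{Related Work}

\paragraph{Quantile Temporal Difference Learning.}
Rowland et al.~\cite{Rowland} proved almost sure convergence, using the maximum
error as a Lyapunov function in continuous time. Cheng, Li, Peng and
Zhang~\cite{CLPZ} obtained the rate $t^{-\omega/2}$, up to logarithms, for
synchronous QTD. They use monotonicity of the reward distribution functions to
reach a neighborhood of $\ts$, and then the nonnegativity of the linearized step
inside it. Their later paper~\cite{CLPZ2} treats rank-dependent step sizes and
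Markovian data, again in a global and a local stage. Those bounds are
nonasymptotic and track the dependence on $m$, which ours do not. We use the same
monotonicity, but apply it to the nonlinear step in a single stage.

\paragraph{Stochastic Approximation.}
The devices we combine are known. Comparing the iterates with an exponentially
averaged noise goes back at least to Tsitsiklis~\cite{Tsitsiklis}; see also
Wainwright~\cite{Wainwright} and Bravo and Cominetti~\cite{BC}. The Poisson
correction for Markovian noise is classical~\cite{BMP}, and ours is the one used
in~\cite{CZ}. Lemma~\ref{lem:scalar} is a variant of Chung's lemma~\cite{Chung}.
Summation by parts is applied to averaged iterates in Fort~\cite{Fort}, and Peng
and Zhang~\cite{PZ} likewise sum the recursion of distributional temporal
difference learning. Almost sure rates for contractive algorithms with Markovian
noise are studied in~\cite{LXZ}.

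\paragraph{Anytime-Valid Inference.}
The confidence regions, their coverage proof and the comparison at a coordinate
of largest error are due to~\cite{CZ}. So are the concentrated base model and the
use of a largest threshold in Lemma~\ref{lem:family}. Iterated-logarithm lower
bounds originate with Farrell~\cite{Farrell}. Changing measure along a sequence
of ever closer alternatives is a familiar way to prove them; see Chen and
Li~\cite{CL} and Duchi and Haque~\cite{DH}.

\medskip
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:results} states
the theorems. They are proved in Section~\ref{sec:proofs} from three lemmas,
whose proofs form Appendix~\ref{app}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We recall the model and assumptions of~\cite{CZ} in a notation common to the three
sampling schemes, and then list the standard facts that we use.

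\subsection{Problem Setup}

A Markov decision process (MDP) has a finite state space $\cS$, a finite action
space, a transition kernel $P$, reward distribution functions $F_{s,a}$ and a
discount factor $\gamma\in(0,1)$. Fix a policy $\pi$. A \emph{transition from $s$}
is a pair $(R,S')$ obtained by drawing $a\sim\pi(\cdot\mid s)$ and then,
independently, $R\sim F_{s,a}$ and $S'\sim P(\cdot\mid s,a)$. The law of $S'$ is
denoted by $P^\pi(\cdot\mid s)$.

Fix $m\ge1$, and put $\tau_i=(2i-1)/(2m)$ and $d=|\cS|m$. Vectors in $\R^d$ are
indexed by $\cS\times[m]$, $\one$ is the all-ones vector, and $\|\cdot\|$ is the
maximum norm. The target $\ts$, written $\boldsymbol\theta_m$ in~\cite{CZ}, is
defined by
\begin{equation}\label{eq:fixed}
 \ts(s,i)=\inf\bigl\{z:\PP\{R+\gamma\ts(S',j)\le z\}\ge\tau_i\bigr\},
\end{equation}
where $(R,S')$ is a transition from $s$ and $j$ is independent and uniform on
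$[m]$. As a function of $\ts$, the right side is a $\gamma$-contraction, so the
solution exists and is unique. It lies in the set $\Theta$ of vectors in
$[0,(1-\gamma)^{-1}]^d$ that are nondecreasing in $i$.

We call the numbers $\theta(s,i)-\gamma\theta(s',j)$ the \emph{thresholds} of
$(s,i)$ at $\theta$. The score of a transition and, for continuous rewards, its
mean are
\begin{align}
 g_{s,i}(\theta;r,s')&=\frac1m\sum_{j}
   \mathbb I\{r<\theta(s,i)-\gamma\theta(s',j)\}-\tau_i,\notag\\
 h_{s,i}(\theta)&=\frac1m\sum_{a,s',j}\pi(a\mid s)P(s'\mid s,a)
   F_{s,a}\bigl(\theta(s,i)-\gamma\theta(s',j)\bigr)-\tau_i.\label{eq:h}
\end{align}

\subsection{Quantile Temporal Difference Learning}

In round $t\ge1$ some states are selected, and a fresh transition
$(R_{t,s},S'_{t,s})$ is drawn independently from each selected state $s$. Let
$I_{t,s}$ indicate that $s$ is selected, and let $\nu_s$ be its long-run frequency.
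\begin{itemize}
\item \emph{Synchronous sampling} selects all states, and $\nu_s=1$.
\item \emph{Asynchronous sampling} selects one state, independently of the past,
 from a distribution $\mu$ of full support, and $\nu=\mu$.
\item \emph{Markovian sampling} starts from an arbitrary initial law and then
 selects the successor state observed in the previous round. Here $\nu=d^\pi$, the
 stationary law of $P^\pi$.
\end{itemize}
Put $Z_{t,s,i}(\theta)=I_{t,s}\,g_{s,i}(\theta;R_{t,s},S'_{t,s})$. From any fixed
$\theta_0\in\R^d$, QTD is the recursion
\[
 \theta_{t+1}=\theta_t-\alpha_tZ_{t+1}(\theta_t),\qquad
 \alpha_t=\alpha_0(t+1)^{-\omega},\qquad \alpha_0>0,\quad \tfrac12<\omega<1 .
\]
Let $\E_t$ denote expectation given the first $t$ rounds and the states selected
for round $t+1$. Let $D_t$ and $D$ be the diagonal matrices with $(s,i)$ entries
$I_{t+1,s}$ and $\nu_s$.

\subsection{Main Assumptions}

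The first two assumptions are always in force. The third is imposed for Markovian
sampling.

\begin{assumption}\label{a:density}
Each $F_{s,a}$ has a density supported on $[0,1]$ that is Lipschitz on $[0,1]$ and
takes values in $(0,C_0]$ on $(0,1)$.
\end{assumption}
\begin{assumption}\label{a:boundary}
If $P^\pi(s'\mid s)>0$, then $\ts(s,i)-\gamma\ts(s',j)\notin\{0,1\}$ for all $i,j$.
\end{assumption}
\begin{assumption}\label{a:chain}
The kernel $P^\pi$ is irreducible and aperiodic.
\end{assumption}

In each scheme $0<\nu_s\le1$. By construction and by the ergodic theorem,
\begin{equation}\label{eq:basic}
 \E_tZ_{t+1}(\theta)=D_th(\theta),\qquad
 \frac1n\sum_{t<n}D_t\to D\quad\text{almost surely}.
\end{equation}

\subsection{Standard Tools}

We use the geometric convergence to equilibrium of finite irreducible aperiodic
chains, and three facts about martingales.
\begin{itemize}
\item \emph{Azuma's inequality.} Real martingale differences with $|\xi_k|\le c_k$
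 satisfy, for $x>0$,
 \[
 \PP\Bigl(\max_{n\le N}\sum_{k\le n}\xi_k\ge x\Bigr)
 \le\exp\Bigl(-\frac{x^2}{2\sum_{k\le N}c_k^2}\Bigr).
 \]
\item \emph{The martingale FCLT}~\cite[Theorem 7.1.4]{EK}. Let $\epsilon_t$ be
 uniformly bounded martingale differences in $\R^d$, and suppose that
 $n^{-1}\sum_{t<n}\E_t[\epsilon_{t+1}\epsilon_{t+1}^\top]$ converges almost surely
 to a constant matrix $\Sigma$. Then $T^{-1/2}\sum_{t\le Tu}\epsilon_t$,
 $u\in[0,1]$, converges weakly to a Brownian motion with covariance $\Sigma$.
\item \emph{Ville's inequality}, needed only in Section~\ref{sec:av}. A nonnegative
 martingale started at $1$ reaches level $x$ with probability at most $1/x$.
\end{itemize}

\section{Main Results}\label{sec:results}

We state the FCLT first, then its consequence for random scaling, and finally the
two anytime-valid results.

\subsection{Functional Central Limit Theorem for QTD}

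Let $G=\nabla h(\ts)$; Lemma~\ref{lem:drift} shows that this matrix exists and is
invertible. Let $\Gamma$ be block diagonal, with block $s$ equal to the covariance
matrix of $(g_{s,i}(\ts;R,S'))_{i\in[m]}$ for a transition from $s$. These are the
matrices of~\cite{CZ}.

\begin{theorem}[{\cite[Theorems 3.1--3.3]{CZ}}]\label{thm:fclt}
Under each of the three sampling schemes, as $T\to\infty$,
\[
 \frac1{\sqrt T}\sum_{t=0}^{\lfloor T\cdot\rfloor}(\theta_t-\ts)
 \ \Rightarrow\ G^{-1}D^{-1/2}\Gamma^{1/2}\mathbf B(\cdot)
\]
on $[0,1]$ in the Skorokhod $J_1$ topology, where $\mathbf B$ is a standard
Brownian motion in $\R^d$.
\end{theorem}

\subsection{Online Inference by Random Scaling}

Put $\bar\theta_t=t^{-1}\sum_{k=1}^t\theta_k$ and
$\widehat V_T=T^{-3}\sum_{t=1}^Tt^2(\bar\theta_t-\bar\theta_T)
(\bar\theta_t-\bar\theta_T)^\top$.

\begin{corollary}[{\cite[Theorem 3.4]{CZ}}]\label{cor:rs}
Let $c\in\R^d$ satisfy $\sigma_c^2=c^\top G^{-1}D^{-1}\Gamma G^{-\top}c>0$, and let
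$B$ be a standard real Brownian motion. Then
\[
 \frac{c^\top(\bar\theta_T-\ts)}{(c^\top\widehat V_Tc)^{1/2}}\ \Rightarrow\
 \frac{B(1)}{\bigl(\int_0^1\{B(u)-uB(1)\}^2\,du\bigr)^{1/2}},
\]
where the left side is read as zero if its denominator is zero.
\end{corollary}

\subsection{Anytime-Valid Inference}

Fix a level $\delta\in(0,1)$ and $\zeta\in[1/2,1)$. For $k\ge0$ put
\[
 q_k=\frac6{\pi^2(k+1)^2},\qquad \ell_k=\log\frac{4d}{\delta q_k},\qquad
 \lambda_k=\min\Bigl\{\frac12,\sqrt{\ell_k2^{-k}}\Bigr\}.
\]
In round $u$, cut $[0,1]$ into $2^{\lceil\zeta\lfloor\log_2u\rfloor\rceil}$ equal
bins. Define $Z_u^+$ and $Z_u^-$ like $Z_u$, with each reward moved to the right
and the left endpoint of its bin, respectively. The histogram evidence of~\cite{CZ}
is
\[
 \widetilde W_t(\theta)=\frac1{2d}\sum_{s,i}\sum_{\sigma=\pm}\
 \sum_{0\le k\le\log_2t}q_k\prod_{u=1}^t
 \bigl(1+\sigma\lambda_kZ^\sigma_{u,s,i}(\theta)\bigr).
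\]
The exact evidence $W_t$ is the same expression with $Z$ in place of $Z^\sigma$.
For $t\ge1$, set $\cC_t=\{\theta\in\Theta:W_t(\theta)<2/\delta\}$ and
$\widetilde\cC_t=\{\theta\in\Theta:\widetilde W_t(\theta)<2/\delta\}$. At $t=0$
both regions are $\Theta$.

\begin{theorem}\label{thm:av}
With probability at least $1-\delta/2$, we have
$\ts\in\cC_t\subseteq\widetilde\cC_t$ for all $t$. Almost surely, for all large $t$,
\[
 \|\theta-\ts\|\le C\sqrt{\frac{\log\log t}t}
 \qquad\text{for every }\theta\in\widetilde\cC_t,
\]
where $C$ is determined by the MDP, the policy, $m$ and the sampling scheme.
\end{theorem}

Thus, for all $c$ at once, the range of $c^\top\theta$ over either region
eventually has length at most $2C\|c\|_1\sqrt{\log\log t/t}$. This contains
\cite[Theorems 3.5 and 3.6]{CZ}.

\subsection{Optimality of the Iterated-Logarithm Rate}

Put $\rho_t=\sqrt{2\log\log t/t}$. An \emph{interval rule} computes an interval
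$\cI_t$ from the first $t$ rounds and an independent random seed. Neither the law
of the seed nor that of the initial state may depend on the unknown parameter.

\begin{theorem}[{\cite[Theorem 3.7]{CZ}}]\label{thm:lower}
Fix the state and action spaces, $\pi$, $m$, $\gamma$ and $c\ne0$. There are an
interval $J=[-\beta_0,\beta_0]$ with $\beta_0>0$ and MDPs $(\cM_\beta)_{\beta\in J}$
satisfying Assumptions~\ref{a:density}--\ref{a:chain} with the following properties.
The function $\psi(\beta)=c^\top\ts(\cM_\beta)$ is $C^1$ near $J$, and $\psi'$ has
no zero on $J$. For each sampling scheme, each interval rule and Lebesgue-almost
every $\beta\in J$,
\begin{equation}\label{eq:lower}
 \PP_\beta\Bigl(\psi(\beta)\in\cI_t\text{ for all }t,\quad
 \limsup_{t\to\infty}\frac{\len(\cI_t)}{\rho_t}<2|\psi'(\beta)|\Bigr)=0 .
\end{equation}
In particular, if the rule has simultaneous coverage $1-\delta$ throughout $J$,
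then for almost every $\beta$ the limit superior is at least $2\min_J|\psi'|$ with
probability at least $1-\delta$.
\end{theorem}

\section{Proof Outlines}\label{sec:proofs}

The arguments below are given in full, except for the three lemmas, which are
proved in Appendix~\ref{app}.

\subsection{Functional CLT for QTD}\label{sec:fclt}

Write $f(x)=Dh(\ts+x)$. By~\eqref{eq:h}, both $h$ and $f$ are bounded and globally
Lipschitz. We need two deterministic facts.

\begin{lemma}\label{lem:drift}
We have $f(x)=DGx+O(\|x\|^2)$ as $x\to0$, and $G$ is invertible. There is
$\kappa>0$ such that
\begin{align}
 \pm f_{s,i}(\pm r\one)&\ge\kappa\min\{r,1\}
   &&\text{for all $(s,i)$ and $r\ge0$},\label{eq:margin}\\
 \|x-\alpha f(x)\|&\le\|x\|-\kappa\alpha\min\{\|x\|,1\}
   &&\text{for all $x\in\R^d$ and $0\le\alpha\le1/C_0$}.\label{eq:contract}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:scalar}
Let $\kappa,b,C>0$. If $u_t\ge0$ and
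$u_{t+1}\le u_t-\kappa\alpha_t\min\{u_t,1\}+C\alpha_tt^{-b}$ for all large $t$,
then $u_t=O(t^{-b})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fclt}]
Since $1/2<\omega<1$, we can fix $b$ with
\begin{equation}\label{eq:b}
 \max\{1/4,\ \omega-1/2\}<b<\omega/2 .
\end{equation}

\emph{Step 1: one recursion for the three schemes.}
Let $U_t=\sum_{k\ge0}\E_t[D_{t+k}-D]$. The terms decay geometrically under
Markovian sampling, and vanish for $k\ge1$ in the other two schemes. So $U_t$ is
uniformly bounded and $\E_tU_{t+1}-U_t=D-D_t$. Put $h_t=h(\theta_t)$ and
\[
 x_t=\theta_t-\ts-\alpha_tU_th_t,\qquad
 \epsilon_{t+1}=Z_{t+1}(\theta_t)+(U_{t+1}-U_t-D)h_t .
\]
By~\eqref{eq:basic}, the $\epsilon_t$ are uniformly bounded martingale differences.
Since $h_{t+1}-h_t=O(\alpha_t)$ and $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$, we have
$\alpha_{t+1}U_{t+1}h_{t+1}=\alpha_tU_{t+1}h_t+O(\alpha_t^2)$. Also
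$Dh_t=f(x_t)+O(\alpha_t)$. Hence
\begin{equation}\label{eq:rec}
 x_{t+1}=x_t-\alpha_t\{f(x_t)+\epsilon_{t+1}\}+O(\alpha_t^2).
\end{equation}

\emph{Step 2: an almost sure rate.}
Define $w_0=0$ and $w_{t+1}=(1-\alpha_t)w_t+\alpha_t\epsilon_{t+1}$. Then $w_t$ is
a linear combination of $\epsilon_1,\dots,\epsilon_t$ with deterministic scalar
coefficients. The sum $v_t$ of their squares satisfies
\[
 v_{t+1}=(1-\alpha_t)^2v_t+\alpha_t^2\le v_t-\alpha_tv_t+\alpha_t^2
 \qquad\text{once }\alpha_t\le1,
\]
so $v_t=O(t^{-\omega})$ by Lemma~\ref{lem:scalar}. Azuma's inequality gives
$\PP(\|w_t\|>t^{-b})\le2d\exp(-c_1t^{\omega-2b})$ for some $c_1>0$. These
probabilities are summable, so $w_t=O(t^{-b})$ almost surely. From now on, implied
constants may depend on the sample path.

The noise cancels in $y_t=x_t+w_t$. Indeed, by~\eqref{eq:rec} and the Lipschitz
property of $f$,
\[
 y_{t+1}=y_t-\alpha_tf(y_t-w_t)-\alpha_tw_t+O(\alpha_t^2)
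        =y_t-\alpha_tf(y_t)+O(\alpha_tt^{-b}).
\]
By~\eqref{eq:contract}, Lemma~\ref{lem:scalar} applies to $u_t=\|y_t\|$. Therefore
$y_t$, $x_t$ and $\theta_t-\ts$ are all $O(t^{-b})$ almost surely.

\emph{Step 3: summation by parts.}
Lemma~\ref{lem:drift}, Step~2 and $\alpha_t=O(t^{-2b})$ give
$f(x_t)=DG(\theta_t-\ts)+O(t^{-2b})$. Divide~\eqref{eq:rec} by $\alpha_t$ and sum:
\begin{align*}
 DG\sum_{t=0}^n(\theta_t-\ts)+\sum_{t=0}^n\epsilon_{t+1}
 &=\sum_{t=0}^n\frac{x_t-x_{t+1}}{\alpha_t}+O(n^{1-2b})\\
 &=\frac{x_0}{\alpha_0}-\frac{x_{n+1}}{\alpha_n}
   +\sum_{t=1}^n\Bigl(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Bigr)x_t+O(n^{1-2b})\\
 &=O(n^{\omega-b}+n^{1-2b}),
\end{align*}
because $\alpha_t^{-1}-\alpha_{t-1}^{-1}=O(t^{\omega-1})$. By~\eqref{eq:b}, both
exponents lie in $(0,1/2)$. Consequently,
\begin{equation}\label{eq:linear}
 \frac1{\sqrt T}\max_{n\le T}\Bigl\|\sum_{t=0}^n(\theta_t-\ts)
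 +(DG)^{-1}\sum_{t=0}^n\epsilon_{t+1}\Bigr\|\to0\quad\text{almost surely}.
\end{equation}

\emph{Step 4: the covariance.}
An indicator in $Z_{t+1}(\theta_t)$ differs from its counterpart in $Z_{t+1}(\ts)$
only when the reward falls between two thresholds that are at most
$2\|\theta_t-\ts\|$ apart. The reward densities are bounded and $h_t\to0$, so
$\E_t\|\epsilon_{t+1}-Z_{t+1}(\ts)\|\to0$ almost surely. Both vectors are uniformly
bounded, whence
\[
 \E_t[\epsilon_{t+1}\epsilon_{t+1}^\top]
 =\E_t[Z_{t+1}(\ts)Z_{t+1}(\ts)^\top]+o(1)=D_t\Gamma+o(1).
\]
The last equality uses $h(\ts)=0$ and the independence of transitions from
different states. By~\eqref{eq:basic}, the martingale FCLT applies with
$\Sigma=D\Gamma$. By~\eqref{eq:linear}, the process in the theorem then converges
to a Brownian motion with covariance
\[
 (DG)^{-1}D\Gamma(DG)^{-\top}=G^{-1}D^{-1/2}\,\Gamma\,D^{-1/2}G^{-\top},
\]
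where we used that $D$ commutes with $\Gamma$. This is the asserted limit.
\end{proof}

\subsection{Random-Scaling Inference}

Corollary~\ref{cor:rs} follows as in~\cite{CZ}. By Theorem~\ref{thm:fclt}, the
process $X_T(u)=T^{-1/2}\sum_{1\le t\le Tu}c^\top(\theta_t-\ts)$ converges weakly to
$\sigma_cB$. We have
\[
 \sqrt T\,c^\top(\bar\theta_T-\ts)=X_T(1),\qquad
 Tc^\top\widehat V_Tc=\frac1T\sum_{t=1}^T\Bigl\{X_T(t/T)-\frac tTX_T(1)\Bigr\}^2 .
\]
The limit has continuous paths, and $\int_0^1\{B(u)-uB(1)\}^2du>0$ almost surely.
The continuous mapping theorem gives the result.\qed

\subsection{Multiscale Betting and Dyadic Histograms}\label{sec:av}

\begin{proof}[Proof of Theorem~\ref{thm:av}]
Since $\sigma Z_u^\sigma\le\sigma Z_u$ and all factors are positive, we have
$\widetilde W_t\le W_t$, so $\cC_t\subseteq\widetilde\cC_t$. Since $h(\ts)=0$,
extending the sum in $W_t(\ts)$ to all $k\ge0$ gives a nonnegative martingale
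started at $1$. Ville's inequality proves the coverage claim.

Take $k$ so large that $2^k\lambda_k^2=\ell_k$ and $r_k=5\lambda_k/\kappa\le1$, and
consider $t\in[2^k,2^{k+1})$. For each $(s,i,\sigma)$ put
$X_u=\sigma Z^\sigma_{u,s,i}(\ts+\sigma r_k\one)$. The bins of round $u$ have width
at most $\sqrt{2/u}$, so~\eqref{eq:margin} and the density bound give
\[
 \E_{u-1}X_u\ge5\lambda_kI_{u,s}/\nu_s-C_0\sqrt{2/u}.
\]
By~\eqref{eq:basic} and $\lambda_k\sqrt t\ge\sqrt{\ell_k}\to\infty$, almost surely
$\sum_{u\le t}\E_{u-1}X_u\ge(5-o(1))\lambda_kt$. By Azuma's inequality,
\[
 \PP\Bigl(\max_{t\le2^{k+1}}\sum_{u\le t}(\E_{u-1}X_u-X_u)\ge2^{k+1}\lambda_k\Bigr)
 \le e^{-\ell_k},
\]
which is summable in $k$. Hence, almost surely, $\sum_{u\le t}X_u\ge2\lambda_kt$ for
all large $t$ and all $(s,i,\sigma)$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it
follows that
\[
 \prod_{u\le t}(1+\lambda_kX_u)\ge e^{\lambda_k^2t}\ge e^{\ell_k}.
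\]

For such a $t$, suppose $\|\theta-\ts\|\ge r_k$, and choose $(s,i,\sigma)$ with
$\sigma(\theta-\ts)(s,i)=\|\theta-\ts\|$. Passing from $\ts$ to $\theta$ moves every
threshold of $(s,i)$ by at least $(1-\gamma)r_k$ in direction $\sigma$. Passing to
$\ts+\sigma r_k\one$ moves it by exactly that amount. So
$\sigma Z^\sigma_{u,s,i}(\theta)\ge X_u$ for all $u$, and
$\widetilde W_t(\theta)\ge q_ke^{\ell_k}/(2d)=2/\delta$. Thus
$\theta\notin\widetilde\cC_t$. Finally, $\ell_k\sim2\log\log t$ and $2^k>t/2$, so
$r_k\le(11/\kappa)\sqrt{\log\log t/t}$ for large $t$.
\end{proof}

\subsection{Iterated-Logarithm Lower Bound}

We use a family in which the target moves with $\beta$ while the data reveal little
about $\beta$.

\begin{lemma}\label{lem:family}
There are MDPs $(\cM_\beta)_{|\beta|\le1}$ and $0<\beta_0\le1/2$ such that
Assumptions~\ref{a:density}--\ref{a:chain} hold for $\beta\in J=[-\beta_0,\beta_0]$,
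$\psi$ is $C^1$ near $J$, and $0<\max_J|\psi'|\le2\min_J|\psi'|$. Moreover, every
event $A$ determined by the seed and the first $n$ rounds satisfies
\begin{equation}\label{eq:change}
 \PP_\beta(A)^2\le e^{n(\beta-\beta')^2/128}\,\PP_{\beta'}(A),
 \qquad\beta,\beta'\in[-1,1].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat\beta_t$ be the midpoint of the interval $\{u\in J:\psi(u)\in\cI_t\}$, or
$0$ if it is empty. On the event in~\eqref{eq:lower}, this interval contains $\beta$
and eventually has length at most $4\rho_t$. Put $n_k=25^k$ and
$e_k(\beta)=|\hat\beta_{n_k}-\beta|/\rho_{n_k}$. It suffices to show, for each large
$K$, that
\[
 A(\beta)=\{e_k(\beta)\le2\text{ for all }k\ge K\}
\]
is $\PP_\beta$-null for almost every $\beta\in J$. Take $K$ so large that
$8\rho_{n_K}\le1/2$ and $\rho_{n_{k+1}}\le\rho_{n_k}/4$ for $k\ge K$. Let
$N(\beta)=\inf\{k\ge K:e_k(\beta)>4\}$.

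Fix $k\ge K$ and $\beta\in J$, and put $\beta'=\beta+8\rho_{n_k}\in[-1,1]$. On
$A(\beta)$ we have $e_j(\beta')\le4$ for $K\le j<k$ and $e_k(\beta')\ge6$. Thus
$A(\beta)\subseteq\{N(\beta')=k\}$. The latter event is determined by the seed and
the first $n_k$ rounds, so~\eqref{eq:change} gives
\[
 \PP_\beta(A(\beta))^2\le(\log n_k)\,\PP_{\beta'}(N(\beta')=k).
\]
Divide by $\log n_k$, integrate over $\beta\in J$, and sum over $k$:
\[
 \sum_{k\ge K}\frac1{k\log25}\int_J\PP_\beta(A(\beta))^2\,d\beta
 \le\int_{-1}^1\sum_{k\ge K}\PP_u(N(u)=k)\,du\le2 .
\]
The harmonic series diverges, so the integral on the left is zero.
\end{proof}

\section{Conclusions}\label{sec:concl}

The FCLT for QTD follows from the global inequality~\eqref{eq:contract}, a scalar
recursion and summation by parts. The sampling scheme enters only through the
limit $D$ and the bounded correction $U_t$. The proof also gives the almost sure
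martingale approximation~\eqref{eq:linear}. The margin~\eqref{eq:margin} behind
the global inequality controls the size of the anytime-valid regions as well. We
have kept $m$ fixed throughout; letting it grow would require quantitative bounds
on $\kappa$ and on the Taylor remainder.

\appendix
\section{Proofs of Supporting Results in Section~\ref{sec:proofs}}\label{app}

\subsection{Proofs of Lemmas~\ref{lem:drift} and~\ref{lem:scalar}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Fix $(s,i)$. In the notation of~\eqref{eq:fixed}, the function
\[
 \phi(r)=h_{s,i}(\ts+r\one)
 =\PP\{R+\gamma\ts(S',j)\le\ts(s,i)+(1-\gamma)r\}-\tau_i
\]
is continuous and nondecreasing. By~\eqref{eq:fixed}, $\phi(0)=0$ and $\phi(r)<0$
for $r<0$.

Consider a term of positive weight in~\eqref{eq:h}. By
Assumptions~\ref{a:density} and~\ref{a:boundary}, near its threshold at $\ts$ the
function $F_{s,a}$ either is constant or has a positive Lipschitz derivative. This
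gives the expansion of $f$. The terms cannot all be constant, because $\phi$ is not
constant near $0$. Hence $\phi'(0)>0$. Since $\phi$ is nondecreasing, $\nu_s>0$, and
there are finitely many coordinates, \eqref{eq:margin} follows.

Next let $x\le y$ coordinatewise. Passing from $\ts+x$ to $\ts+y$ raises each
threshold of $(s,i)$ by at most $y(s,i)-x(s,i)$. So
$f_{s,i}(y)-f_{s,i}(x)\le C_0\{y(s,i)-x(s,i)\}$, and the map
$x\mapsto x-\alpha f(x)$ preserves order for $0\le\alpha\le1/C_0$. Apply it to
$-r\one\le x\le r\one$ with $r=\|x\|$:
\[
 -r\one-\alpha f(-r\one)\le x-\alpha f(x)\le r\one-\alpha f(r\one).
\]
Together with~\eqref{eq:margin}, this proves~\eqref{eq:contract}.

Finally, \eqref{eq:contract} and the triangle inequality give
$\|f(x)\|\ge\kappa\|x\|$ for $\|x\|\le1$. Letting $x\to0$ along rays shows that
$\|DGx\|\ge\kappa\|x\|$ for all $x$, so $G$ is invertible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
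Choose $t_0$ so that, for $t\ge t_0$, the recursion holds, $Ct^{-b}\le\kappa/2$, and
$2b/t\le\kappa\alpha_t\le1$. After time $t_0$, the sequence drops by at least
$\kappa\alpha_t/2$ whenever $u_t>1$. Since $\sum_t\alpha_t=\infty$, there is
$n\ge t_0$ with $u_n\le1$. Put $e_t=(n/t)^b$, so that $u_n\le e_n$ and
$Ct^{-b}\le\kappa e_t/2$. If $t\ge n$ and $u_t\le e_t$, then
\[
 u_{t+1}\le(1-\kappa\alpha_t)e_t+\tfrac12\kappa\alpha_te_t
 \le(1-b/t)e_t\le(1+1/t)^{-b}e_t=e_{t+1}.
\]
By induction, $u_t\le(n/t)^b$ for all $t\ge n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:family}}

\begin{proof}
Let $\cM_0$ have uniform transitions and a common reward density $p_0$ that is
positive and Lipschitz on $[0,1]$. Choose $p_0$ so that its $\tau_1$- and
$\tau_m$-quantiles $z_-$ and $z_+$ lie within $(1-\gamma)/4$ of $1/2$.
By~\eqref{eq:fixed}, $\max\ts\le z_++\gamma\max\ts$ and
$\min\ts\ge z_-+\gamma\min\ts$. So every coordinate of $\ts$ is within $1/4$ of
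$1/(2-2\gamma)$, and every threshold lies in $(0,1)$. Thus $\cM_0$ satisfies the
three assumptions, and its matrix $G$ is invertible by Lemma~\ref{lem:drift}.

Put $v=G^{-\top}c\ne0$. Choose $s_0$ with $v(s_0,\cdot)\ne0$, and let $i_0$ be the
largest index with $v(s_0,i_0)\ne0$. Let $z$ be the largest threshold of
$(s_0,i_0)$. The quantiles of a continuous law increase strictly with the level, so
$z$ is not a threshold of $(s_0,i)$ for any $i<i_0$. Take a smooth function $\chi$,
compactly supported in $(0,1)$, that is nonzero at $z$ and vanishes at all other
threshold values. Scale it so that $|\chi'|\le p_0/16$. Define $\cM_\beta$ by
changing the reward density at $s_0$, for every action, to $p_\beta=p_0+\beta\chi'$.

The mean score of $\cM_\beta$ is $C^1$ in $(\theta,\beta)$ near $(\ts,0)$. The
implicit function theorem gives a $C^1$ curve $\theta(\beta)$ of its zeros through
$\ts$. For small $\beta$ the thresholds stay in $(0,1)$, where the densities are
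positive. Hence $\theta(\beta)$ solves~\eqref{eq:fixed} for $\cM_\beta$, and the
three assumptions hold. Implicit differentiation gives
\[
 \psi'(0)=-\frac1d\sum_{i,s',j}v(s_0,i)\,
 \chi\bigl(\ts(s_0,i)-\gamma\ts(s',j)\bigr).
\]
This is a nonzero multiple of $v(s_0,i_0)\chi(z)$, so it is nonzero. The claims
about $\psi$ follow by taking $\beta_0$ small.

For $\beta,\beta'\in[-1,1]$ we have $p_{\beta'}\ge p_0/2$, and therefore
\[
 \int_0^1\frac{p_\beta^2}{p_{\beta'}}
 =1+(\beta-\beta')^2\int_0^1\frac{(\chi')^2}{p_{\beta'}}
 \le1+\frac{(\beta-\beta')^2}{128}.
\]
Only the rewards at $s_0$ depend on $\beta$, and a round contains at most one of
them. Conditioning round by round, the likelihood ratio $L$ of the first $n$ rounds
satisfies $\E_{\beta'}L^2\le e^{n(\beta-\beta')^2/128}$. The Cauchy--Schwarz
inequality applied to $\PP_\beta(A)=\E_{\beta'}[L\,\mathbb I_A]$
proves~\eqref{eq:change}.
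\end{proof}

\end{document}
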